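# Geodesics and the Nonconvergence of the Nonlinear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditions on the products $\phi_k=\beta_2\cdots\beta_k$ are known to make the conjugate gradient method converge. We ask where the iterates go when the gradients stay away from zero. We assume nonnegative scalars, descent directions, a locally Lipschitz gradient, a bounded level set, and strong Wolfe or Curry line searches. If $\sum\phi_k^{-1}<\infty$, the iterates tend to a nonstationary point. Otherwise they travel an infinite distance, and for Curry searches or convex functions their limit paths are geodesics of a level surface with nonnegative normal curvature. Conversely, if the Hessian is locally Lipschitz and the first direction is free, every geodesic of a regular level surface with uniformly positive normal curvature is followed for some choice of scalars. When the level surfaces carry no infinite geodesic of nonnegative normal curvature, the convergence condition $\sum\phi_k^{-2}=\infty$ improves, for Curry searches, to $\sum\phi_k^{-1}=\infty$.

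*Key words:* unconstrained optimization, conjugate gradient, global convergence, level surface, geodesic.

## 1. Introduction

To minimize a smooth function $f$ on $\mathbb R^n$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_k=-g_k+\beta_kd_{k-1},\qquad k\ge2. \tag{1.2}$$

Here $g_k=\nabla f(x_k)$, the stepsize $\alpha_k>0$ comes from a line search, and usually $d_1=-g_1$. The Fletcher-Reeves (FR) method [7], for instance, takes $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$. We put

$$\phi_1=1,\qquad \phi_k=\prod_{j=2}^k\beta_j. \tag{1.3}$$

Dai & Yuan [5], building on Dai *et al.* [4], looked for a convergence condition involving only the scalars. For descent directions and strong Wolfe searches they proved that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.4}$$

if the products $\prod_{j=l}^{k_i}|\beta_j|$, $l\le k_i$, are uniformly bounded along a subsequence $\{k_i\}$. They also noted that the products grow geometrically in a cycling example of Powell [12]. The weaker condition

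$$\sum_k\phi_k^{-2}=\infty \tag{1.5}$$

is known to suffice, and to be necessary in a worst-case sense; see Dai & Yuan [6] and Dai [3].

These results do not say what the iterates do when (1.4) fails, or which functions make (1.5) necessary. We study both questions for $\beta_k\ge0$. Formula (1.2) turns the direction only along the normal to the level surface. A method that makes no progress therefore traces a curve in that surface with normal acceleration, which is a geodesic. The scalars decide whether it travels a finite or an infinite distance.

As an illustration, take $\beta_k=1+p/k$ with $p\ge0$, so that $\phi_k$ is of order $k^p$. Let each line search stop at the first stationary point along the line. On a strongly convex function, barring finite termination, the iterates converge to the minimizer if $p\le\frac12$, run along geodesics forever if $\frac12<p\le1$, and tend to a nonstationary point if $p>1$. On the function $100(\xi_2-\xi_1^2)^2+(1-\xi_1)^4$ the necessary geodesics do not exist, and the iterates converge to the minimizer for every $p\le1$.

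The closest earlier results known to us are the following. Powell [11] observed that the FR method can jam, taking many short steps nearly orthogonal to the gradient. Gilbert & Nocedal [8] showed that the unit directions of a nonconvergent method with $\beta_k\ge0$ change slowly. They combined this with the boundedness of the level set, and we use their idea in Theorem 3.2(i). For the DFP method, Liu *et al.* [9] constructed iterates that wind onto a circle, with turning angles that are square summable but not summable. Our limit process also resembles the passage from grazing billiard trajectories to gliding rays; see Melrose & Sjöstrand [10]. To our knowledge, the link between conjugate gradient iterates and geodesics of level surfaces is new.

Section 2 fixes the assumptions. Section 3 describes the limit paths and derives the new convergence condition. Section 4 gives an error bound and a converse. Section 5 treats convex functions, the FR method and two examples, and Section 6 discusses the restrictions.

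## 2. Preliminaries

Throughout, $n\ge2$ and $g_k\ne0$ for all $k$. The following assumption is in force in every statement.

**Assumption 2.1.** *The function $f$ is differentiable on $\mathbb R^n$ and its gradient $g$ is locally Lipschitz. For some $f_0>\inf f$, the set $\mathcal L=\{x:f(x)\le f_0\}$ is bounded and contains $x_1$.*

Fix an open ball containing $\mathcal L$. On this ball, let $L$ be a Lipschitz constant for $g$ and $\bar\gamma$ a bound for $\|g\|$. We write $H=\nabla^2f$ when it exists, and for $k\ge1$

$$f_k=f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \cos\theta_k=-\frac{g_k^Tu_k}{\|g_k\|}.$$

Fix $\sigma\in[0,1)$ and $\omega>0$. A *run* is a sequence (1.1)–(1.2) such that $\beta_k\ge0$, $g_k^Td_k<0$, and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{2.1}$$

$$f_k-f_{k+1}\ge\omega\|g_k\|^2\cos^2\theta_k \tag{2.2}$$

for all $k$. As in Crowder & Wolfe [1], the first direction need not be $-g_1$. A run *fails* if $\inf_k\|g_k\|>0$. We put $f_\infty=\lim f_k$. The *path* of a run is the polygon through its iterates, parametrized by arc length.

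Since $(g_{k+1}-g_k)^Tu_k\le L\|s_k\|$, condition (2.1) gives

$$(1-\sigma)\|g_k\|\cos\theta_k\le L\|s_k\|. \tag{2.3}$$

The strong Wolfe search imposes (2.1) and

$$f_k-f_{k+1}\ge-\delta g_k^Ts_k, \tag{2.4}$$

where $0<\delta<\sigma$. By (2.3), it satisfies (2.2) with $\omega=\delta(1-\sigma)/L$.

The Curry search [2] takes the least $\alpha_k>0$ with $g_{k+1}^Td_k=0$. If the slope of $f$ in the direction $u_k$ is $-h$ at some point of such a step, then the step continues for a distance of at least $h/L$, and $f$ falls by at least $h^2/(2L)$. Hence (2.2) holds with $\omega=1/(2L)$. For this search and $k\ge2$ we also have

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|^2=\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2. \tag{2.5}$$

Some results require that a step cross no hill or valley much larger than the reduction it achieves. That is, for a constant $M$,

$$|f(x)-f_k|\le M(f_k-f_{k+1})\qquad\text{for all }x\in[x_k,x_{k+1}]. \tag{2.6}$$

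The Curry search satisfies (2.6) with $M=1$. If $f$ is convex, the strong Wolfe search satisfies it with $M=1/\delta$, because $f_k\ge f(x)\ge f_k+g_k^Ts_k$ on the segment.

Dividing (1.2) by $\|d_k\|$ gives

$$u_k+\frac{g_k}{\|d_k\|}=\rho_ku_{k-1},\qquad \rho_k=\frac{\beta_k\|d_{k-1}\|}{\|d_k\|}\ge0. \tag{2.7}$$

The next lemma is a local form of estimates in [4, 8]. Below, $C$ denotes positive constants that may change from line to line.

**Lemma 2.2.** *For each $\gamma>0$ there are $\eta,C>0$, independent of the run, with the following property. If $\|g_{k-1}\|\ge\gamma$, $\|g_k\|\ge\gamma$ and $f_{k-1}-f_{k+1}\le\eta$, then $\beta_k>0$ and*

$$\frac1{\|d_k\|}\le C(\cos\theta_{k-1}+\cos\theta_k),\qquad |\rho_k-1|\le C(f_{k-1}-f_{k+1}). \tag{2.8}$$

*Proof.* Let $\tau=\|g_k\|/\|d_k\|$. By (2.7), $\rho_k\le1+\tau$. Taking the inner product of (2.7) with $g_k/\|g_k\|$ and using (2.1), we get

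$$\tau-\cos\theta_k\le(1+\tau)(\bar\gamma/\gamma)\cos\theta_{k-1}.$$

By (2.2),

$$\cos^2\theta_{k-1}+\cos^2\theta_k\le\frac{f_{k-1}-f_{k+1}}{\omega\gamma^2}.$$

So for small $\eta$ we have $(\bar\gamma/\gamma)\cos\theta_{k-1}\le\frac12$, and hence $\tau\le2\cos\theta_k+2(\bar\gamma/\gamma)\cos\theta_{k-1}$. This gives the first inequality. The second follows from

$$|\rho_k-1|\le|\rho_k^2-1|=|\tau^2-2\tau\cos\theta_k|.$$

After decreasing $\eta$ we have $\rho_k\ge\frac12$, so $\beta_k>0$. □

**Definition 2.3.** A *convex geodesic* at level $c$ is a unit-speed curve $y:[0,\infty)\to\{f=c\}$ with Lipschitz velocity such that

$$\ddot y(t)=-\lambda(t)\,g(y(t))\quad\text{a.e.},\qquad\text{with $\lambda$ bounded and nonnegative.} \tag{2.9}$$

Call $c$ *regular* if $g\neq0$ on $\{f=c\}$. If $f\in C^2$ and $c$ is regular, differentiating $g(y)^T\dot y=0$ gives

$$\lambda=\dot y^TH(y)\dot y/\|g(y)\|^2. \tag{2.10}$$

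A convex geodesic is then an ordinary geodesic of the level surface along which $\dot y^TH\dot y\ge0$ for all time. In other words, its normal curvature is nonnegative. It may be a closed geodesic traversed repeatedly.

If finitely many scalars vanish, we start the product (1.3) after the last zero. If infinitely many vanish, we regard $\sum\phi_k^{-1}$ and $\sum\phi_k^{-2}$ as divergent.

## 3. Limit paths of the general conjugate gradient method

We first consider long pieces of paths on which $f$ hardly decreases. The pieces may come from different runs with the same $\sigma$ and $\omega$.

**Lemma 3.1.** *For each $i$, let $X_i:[0,T_i]\to\mathbb R^n$ be the part of a path between two iterates, and let $\Delta_i=f(X_i(0))-f(X_i(T_i))$. Suppose that $\|g\|\ge\gamma>0$ at all vertices, and that*

$$T_i\to\infty,\qquad\Delta_i\to0,\qquad f(X_i(0))\to c.$$

*Then a subsequence converges locally uniformly, together with its right derivatives, to a unit-speed curve $y$ on $[0,\infty)$ with Lipschitz velocity. This curve satisfies (2.9), with $\lambda=0$ wherever $f(y)\ne c$. If (2.6) holds with a common $M$, then $y$ is a convex geodesic at level $c$.*

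*Proof.* Take $i$ so large that $\Delta_i\le\eta$. Let the vertices of $X_i$ be $x_k=X_i(t_k)$, $l\le k\le m$. Let $U_i$ be the right derivative of $X_i$, and put

$$\Lambda_i(t)=\sum_{l<k<m,\ t_k\le t}\frac1{\|d_k\|}.$$

By (2.7), $u_k-u_{k-1}=-g_k/\|d_k\|+(\rho_k-1)u_{k-1}$. Summing and using (2.8), we obtain

$$\Big\|U_i(t)-U_i(0)+\int_{(0,t]}g(X_i)\,d\Lambda_i\Big\|\le C\Delta_i,\qquad 0\le t<T_i. \tag{3.1}$$

Let $s<t$. By (2.8), $\Lambda_i(t)-\Lambda_i(s)\le C\sum\cos\theta_j$, where the sum is over the segments that have an endpoint with parameter in $(s,t]$. All but at most two of these segments lie inside $[s,t]$, and for them (2.3) gives $\cos\theta_j\le C\|s_j\|$. For the other two, (2.2) gives $\cos\theta_j\le C\sqrt{\Delta_i}$. Thus

$$0\le\Lambda_i(t)-\Lambda_i(s)\le C(t-s)+C\sqrt{\Delta_i}. \tag{3.2}$$

By the theorems of Arzelà-Ascoli and Helly, we may pass to a subsequence such that $X_i\to y$ locally uniformly, $U_i(0)\to u$, and $\Lambda_i\to\Lambda$ pointwise. By (3.2), $\Lambda(t)=\int_0^t\lambda$ with $0\le\lambda\le C$. Since the $\Lambda_i$ are monotone and $\Lambda$ is continuous, their convergence is also locally uniform.

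In the integral in (3.1), replacing $g(X_i)$ by the Lipschitz function $g(y)$ causes an error that tends to zero locally uniformly. Integration by parts then shows that

$$U_i(t)\to u-\int_0^t\lambda(s)g(y(s))\,ds$$

locally uniformly. The limit is $\dot y(t)$ and has norm one. This proves (2.9).

If $f(y(t))\neq c$, a neighborhood of $t$ contains no vertex parameter for large $i$, so $\Lambda$ is constant there. Under (2.6) we have $|f(X_i(t))-f(X_i(0))|\le(M+1)\Delta_i$, so $f(y)\equiv c$. □

**Theorem 3.2.** *Consider a run that fails. Then $\beta_k>0$ for large $k$, the ratio $\|d_k\|/\phi_k$ has a finite positive limit, and $\sum\phi_k^{-2}<\infty$. Moreover:*

*(i) If $\sum\phi_k^{-1}<\infty$, the path has finite length and $x_k$ tends to a nonstationary point.*

*(ii) If $\sum\phi_k^{-1}=\infty$, the path has infinite length and $\{x_k\}$ does not converge. For any $k_i\to\infty$, a subsequence of the paths starting at $x_{k_i}$ converges locally uniformly, together with its directions, to a unit-speed curve $y$. This curve satisfies (2.9) and is straight wherever $f(y)\neq f_\infty$. If (2.6) holds or $\|s_k\|\to0$, then $y$ is a convex geodesic at level $f_\infty$.*

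*Proof.* Lemma 2.2 applies for all large $k$. Hence $\beta_k>0$ eventually, $\sum|\rho_k-1|<\infty$, and, by (2.2), $\sum\|d_k\|^{-2}<\infty$. For large $k$,

$$\frac{\|d_{k-1}\|}{\phi_{k-1}}=\rho_k\frac{\|d_k\|}{\phi_k},$$

and the first assertions follow.

In case (i), $\sum\|d_k\|^{-1}<\infty$. By (2.7), $\sum\|u_k-u_{k-1}\|<\infty$, so $u_k$ tends to a unit vector $u$. For large $k$ we have $u^Ts_k\ge\frac12\|s_k\|$. The iterates are bounded, so $\sum\|s_k\|<\infty$. Their limit is nonstationary because the run fails.

In case (ii), (2.3) and (2.8) give $\|d_k\|^{-1}\le C(\|s_{k-1}\|+\|s_k\|)$ for large $k$, so the length is infinite. Apply Lemma 3.1 to pieces that start at $x_{k_i}$ and have length at least $i$. For these pieces, $\Delta_i\le f_{k_i}-f_\infty\to0$. If $\|s_k\|\to0$, every point of $y$ is a limit of iterates, so again $f(y)\equiv f_\infty$. Finally, convergence of $\{x_k\}$ would make $y$ constant, which is impossible at unit speed. □

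The first sentence of the theorem recovers the sufficiency of (1.5). In part (ii), $y(0)$ is a limit of iterates and so is nonstationary. This yields a weaker convergence condition.

**Corollary 3.3.** *Suppose that no convex geodesic in $\mathcal L$ starts at a nonstationary point. Then (1.4) holds for every run that satisfies (2.6) and*

$$\sum_k\phi_k^{-1}=\infty. \tag{3.3}$$

When the first direction is free, (3.3) cannot be weakened, even for one fixed function.

**Proposition 3.4.** *Let $f\in C^2$ have a regular level $c\in(\inf f,f_0]$. For any positive scalars with $\sum\phi_k^{-1}<\infty$, there are $x_1$ and $d_1$ for which the run with Curry searches fails.*

*Proof.* Let $x^*$ minimize $f$, and let $x_1$ be a point of $\{f\le c\}$ farthest from $x^*$. The first and second order optimality conditions give $g_1=\mu(x_1-x^*)$ with $\mu>0$, and $u_0^TH(x_1)u_0\ge\mu$ for every unit vector $u_0\perp g_1$. Fix such a vector. Choose $r>0$ so that $g(x)\ne0$ and $v^TH(x)v\ge\mu/2$ whenever $\|x-x_1\|\le2r$ and $\|v-u_0\|\le r$.

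Take $d_1=Ru_0-g_1$. By (2.5) and (2.7), and directly for $k=1$,

$$\|d_k\|\ge R\phi_k,\qquad\|u_k-u_{k-1}\|\le\frac{2\|g_k\|}{\|d_k\|}\le\frac{2\bar\gamma}{R\phi_k}. \tag{3.4}$$

Suppose that $\|x_k-x_1\|\le r$ and $\|u_k-u_0\|\le r$. The slope along $u_k$ starts at $-\|g_k\|^2/\|d_k\|$ and increases at rate at least $\mu/2$ over a distance $r$. Therefore

$$\|s_k\|\le\frac{2\bar\gamma^2}{\mu R\phi_k}, \tag{3.5}$$

provided that the right side is at most $r$. Choose $R$ so large that the final bounds in (3.4) and (3.5) each have sum at most $r$ over $k\ge1$. By induction, $\|x_k-x_1\|\le r$ and $\|u_k-u_0\|\le r$ for all $k$. Hence the run fails. □

A *regular band* is a set $\mathcal B=\{a\le f\le b\}\subset\mathcal L$ containing no stationary point. Zoutendijk's argument [13] bounds $\sum\cos^2\theta_k$ over the steps in such a band. In the absence of convex geodesics, the square can be removed, whatever the nonnegative scalars are.

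**Theorem 3.5.** *Suppose that a regular band $\mathcal B$ contains no convex geodesic. There is a constant $C$, depending only on $f,\mathcal B,\sigma,\omega$ and $M$, such that every run satisfying (2.6) has*

$$\sum_{k:\ x_k,x_{k+1}\in\mathcal B}\big(\|s_k\|+\cos\theta_k\big)\le C. \tag{3.6}$$

*Proof.* By (2.3), it suffices to bound the sum of the lengths. The indices in the sum are consecutive, and each step has length at most the diameter $D$ of $\mathcal B$.

If there is no bound, then for each $i$ some run has a piece of length at least $i(i+D)$ with all its vertices in $\mathcal B$. Cutting at vertices gives $i$ consecutive pieces, each of length at least $i$. On one of them $f$ decreases by at most $(b-a)/i$. Applied to a subsequence of these pieces, Lemma 3.1 gives a convex geodesic in $\mathcal B$, a contradiction. □

## 4. Distance from a geodesic, and a converse

In this section $f$ has a locally Lipschitz Hessian, $\mathcal B$ is a regular band, and $\gamma=\min_{\mathcal B}\|g\|$. The unit-speed geodesics of the level surfaces in $\mathcal B$ exist for all time. Their position and velocity solve $\dot z=F(z)$, where

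$$F(x,w)=\Big(w,\ -\frac{w^TH(x)w}{\|g(x)\|^2}\,g(x)\Big).$$

Let $K$ be a Lipschitz constant of $F$ on the compact set $\mathcal B\times\{\|w\|=1\}$.

For a unit-speed polygon $X$ in $\mathcal B$ with direction $u(t)$, define

$$\nu=\frac{g(X)}{\|g(X)\|},\qquad q=\nu^Tu,\qquad w=\frac{u-q\nu}{\sqrt{1-q^2}},\qquad z=(X,w).$$

The update (1.2) changes $u$ at each vertex, but for $\beta_k>0$ it leaves the unit tangential direction $w$ unchanged.

**Lemma 4.1.** *Let $X$ be a finite polygon in $\mathcal B$ with $|q|\le\frac12$. Suppose that at each vertex the new direction is a positive multiple of the old one plus a multiple of $g$. If $y$ is the geodesic with $(y(t_0),\dot y(t_0))=z(t_0)$, then*

$$\|z(t)-(y(t),\dot y(t))\|\le C_0\left|\int_{t_0}^te^{K|t-s|}\Big|\frac{d}{ds}f(X(s))\Big|\,ds\right|, \tag{4.1}$$

*where $C_0$ depends only on $f$ and $\mathcal B$.*

*Proof.* At a vertex, the component of $u$ orthogonal to $g$ is multiplied by a positive number. Thus $z$ is continuous.

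On a segment, $u$ is constant and $\dot\nu=(I-\nu\nu^T)Hu/\|g\|$ is bounded. Since $u=w+O(|q|)$, we have

$$\dot X=w+O(|q|),\qquad\dot q=u^T\dot\nu=\frac{w^THw}{\|g\|}+O(|q|),$$

and

$$\dot w=-\frac{\dot q\nu+q\dot\nu}{\sqrt{1-q^2}}+\frac{q\dot q}{1-q^2}\,w=-\frac{w^THw}{\|g\|}\,\nu+O(|q|).$$

Also $\frac d{dt}f(X)=\|g\|q$. It follows that $\|\dot z-F(z)\|\le C_0|\frac d{dt}f(X)|$ away from the vertices. Gronwall's inequality, applied forward or backward from $t_0$, gives (4.1). □

For Curry searches, a path can therefore leave a geodesic only by reducing $f$. The next result applies to convergent runs as well.

**Theorem 4.2.** *Let $X:[0,T]\to\mathcal B$ be the path from $x_l$ to $x_m$ of a run with Curry searches, and suppose that $f_l-f_m\le\gamma^2/(8L)$. Let $y$ be the geodesic of $\{f=f_l\}$ that leaves $x_l$ along the tangential component of $d_l$. Then*

$$\|X(t)-y(t)\|\le C_0e^{Kt}\big(f_l-f(X(t))\big),\qquad0\le t\le T. \tag{4.2}$$

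*The constants do not depend on the scalars.*

*Proof.* If the slope is $-h$ at a point of the path, the observation preceding (2.5) gives $h^2/(2L)\le f_l-f_m$. Hence $h\le\gamma/2$ and $|q|\le\frac12$. In particular $\beta_k>0$ for $l<k<m$, since $\beta_k=0$ would give $q=-1$. The function $f(X(t))$ is decreasing, so (4.1) gives (4.2). □

We now prove a converse of Theorem 3.2(ii).

**Theorem 4.3.** *Let $c<f_0$ be a regular level, and let $y:[0,\infty)\to\{f=c\}$ be a unit-speed geodesic with*

$$\dot y^TH(y)\dot y\ge2\kappa>0. \tag{4.3}$$

*For each $\delta\in(0,\frac12)$ there are $x_1$, $d_1$ and positive scalars for which the run with Curry searches satisfies (2.4) and fails. Its path $X$ has infinite length, and*

$$\lim_{t\to\infty}\|X(t)-y(t)\|=0,\qquad C^{-1}k\le\phi_k\le Ck. \tag{4.4}$$

*In particular, this run satisfies (3.3) and the strong Wolfe conditions for every $\sigma\in(\delta,1)$.*

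*Proof.* Choose a regular band with $a<c<b$. Choose $r>0$ so that, for every $t$, the conditions $\|x-y(t)\|\le r$ and $\|v-\dot y(t)\|\le2r$ imply

$$a<f(x)<b,\qquad v^TH(x)v\ge\kappa. \tag{4.5}$$

Let $\varepsilon>0$ be small, and put $\ell_k=\varepsilon/k$, $t_1=0$ and $t_{k+1}=t_k+\ell_k$.

We first construct a finite polygon backward. Fix $N$, and set $x_{N+1}=y(t_{N+1})$ and $u_N=\dot y(t_{N+1})$. For $k=N,\dots,1$, let

$$x_k=x_{k+1}-\ell_ku_k,\qquad u_{k-1}=\frac{P_ku_k}{\|P_ku_k\|}, \tag{4.6}$$

where $P_k$ is the orthogonal projection onto $g_k^\perp$.

Consider the construction for as long as it stays in $\mathcal B$. The slope of $f$ vanishes at the end $x_{k+1}$ of the $k$th segment, so its modulus on that segment is at most $L\ell_k$. Thus $|q|\le L\varepsilon/\gamma\le\frac12$, formula (4.6) is well defined, and Lemma 4.1 applies with $t_0=t_{N+1}$. For $j\ge k$ we have $t_{j+1}-t_k\le\varepsilon(1+\log(j/k))$. If $K\varepsilon\le\frac12$, then for $t\in[t_k,t_{k+1}]$,

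$$\|z(t)-(y(t),\dot y(t))\|\le C_0L\varepsilon^2e^{1/2}\sum_{j\ge k}\Big(\frac jk\Big)^{1/2}\frac1{j^2}\le\frac{5C_0L\varepsilon^2}{k}. \tag{4.7}$$

For small $\varepsilon$, independent of $N$, this is at most $r$. By (4.5), the polygon cannot reach the boundary of $\mathcal B$. So the construction continues down to $k=1$.

Let $N\to\infty$ along a diagonal subsequence. We obtain an infinite polygon satisfying (4.6) and (4.7). Its length is $\sum\ell_k=\infty$, and the limit in (4.4) holds.

It remains to show that this polygon is the path of a run. For small $\varepsilon$ we have $\|u-w\|\le2|q|\le r$. By (4.5), the second derivative of $f$ along each segment lies in $[\kappa,L]$. The slope therefore increases strictly to zero on the segment. Hence $x_{k+1}$ is the Curry point, and

$$\kappa\ell_k\le-g_k^Tu_k\le L\ell_k. \tag{4.8}$$

Define $d_k=\|g_k\|^2u_k/(-g_k^Tu_k)$. Then $g_k^T(d_k+g_k)=0$, so $d_k+g_k=P_kd_k$. By (4.6), for $k\ge2$ this equals $\beta_kd_{k-1}$ with $\beta_k>0$. We have obtained a run, and it fails because it stays in $\mathcal B$. By (4.8), $\|d_k\|$ is of exact order $k$. By Theorem 3.2, so is $\phi_k$.

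Finally, let $m_k$ and $M_k$ be the least and greatest second derivatives on the $k$th segment. Then $f_k-f_{k+1}\ge m_k\ell_k^2/2$ and $-g_k^Ts_k\le M_k\ell_k^2$. Since $m_k\ge\kappa$ and $M_k-m_k\le C\varepsilon$, condition (2.4) holds for small $\varepsilon$. □

## 5. Convex functions, the FR method, and examples

On strongly convex functions, the geodesic behavior needs no special first direction. The Curry search is now the exact line search. Part (a) below is the known result (1.5), included for comparison.

**Theorem 5.1.** *Let $f$ be strongly convex with minimizer $x^*$. Consider a nonterminating run with exact line searches, $d_1=-g_1$, and positive scalars.*

*(a) If $\sum\phi_k^{-2}=\infty$, then $x_k\to x^*$.*

*(b) If $\sum\phi_k^{-2}<\infty$ and $\sum\phi_k^{-1}=\infty$, then $f_\infty>f(x^*)$, and the set of accumulation points is a union of convex geodesics of $\{f=f_\infty\}$. For $n=2$, it is the whole level curve.*

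*(c) If $\sum\phi_k^{-1}<\infty$, then $x_k$ tends to a nonstationary point.*

*Proof.* In case (a) the run cannot fail, by Theorem 3.2. Strong convexity and the monotonicity of $f_k$ then give $x_k\to x^*$.

In the other cases $\sum\phi_k^{-2}<\infty$. By (2.5),

$$\cos\theta_k=\frac{\|g_k\|}{\|d_k\|}\le\frac{\bar\gamma}{\|g_1\|\phi_k},$$

so $\sum\cos^2\theta_k<\infty$. If $\mu$ is the modulus of convexity, then $\|s_k\|\le\|g_k\|\cos\theta_k/\mu\to0$, and

$$f_k-f_{k+1}\le\frac{\|g_k\|^2\cos^2\theta_k}{2\mu}\le\frac{L^2}{\mu^2}\cos^2\theta_k\,\big(f_k-f(x^*)\big).$$

The positive numbers $f_k-f(x^*)$ therefore have a positive limit, and the run fails. Part (c) now follows from Theorem 3.2(i).

In case (b), Theorem 3.2(ii) shows that each accumulation point starts a convex geodesic. Since $\|s_k\|\to0$, all points of this geodesic are accumulation points. In the plane, the geodesic goes around the whole level curve. □

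The FR method has $\phi_k=\|g_k\|^2/\|g_1\|^2$, so it belongs to case (a). It nevertheless follows geodesics during the jams described by Powell [11].

**Corollary 5.2.** *Let $f$ be strongly convex with a locally Lipschitz Hessian, and fix $c\in(f(x^*),f_0]$ and $T>0$. There are $\varepsilon_0,C>0$ with the following property. Suppose that the FR method with exact line searches and $d_1=-g_1$ reaches an iterate with $f_l\ge c$ and $\cos\theta_l=\varepsilon\le\varepsilon_0$. Then it needs at least $T/(C\varepsilon)$ further iterations to travel a distance $T$. Over that distance, its path stays within $C\varepsilon$ of a geodesic of $\{f=f_l\}$.*

*Proof.* By (2.5), the numbers $h_k=\|g_k\|\cos\theta_k=\|g_k\|^2/\|d_k\|$ satisfy $h_k^{-2}=h_{k-1}^{-2}+\|g_k\|^{-2}$. Hence $h_k\le\bar\gamma\varepsilon$ for $k\ge l$. By strong convexity, the slope along the remaining path has modulus at most $\bar\gamma\varepsilon$, and each step has length at most $\bar\gamma\varepsilon/\mu$. This gives the iteration count.

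Since $f_k\to f(x^*)$, the remaining length is at least $(c-f(x^*))/(\bar\gamma\varepsilon)$, which exceeds $T$ for small $\varepsilon$. At the first vertex $x_m$ beyond length $T$, we have $f_l-f_m\le C\varepsilon$. Apply Theorem 4.2 in the band with $a=(c+f(x^*))/2$ and $b=f_0$. □

We turn to functions on which convex geodesics are absent. In the plane, a convex geodesic at a regular level goes around a whole component of the level curve. For $f\in C^2$, it is therefore excluded by a single point of that component at which $v^THv<0$ for a tangent vector $v$.

**Example 5.3.** For $m=2$ or $m=4$, let

$$f(\xi_1,\xi_2)=100(\xi_2-\xi_1^2)^2+(1-\xi_1)^m.$$

The only stationary point is $(1,1)$, and each level $\{f=r^2\}$ with $r>0$ is one closed curve. Along its tangent line at $(1,1+r/10)$,

$$f(1+t,\ 1+r/10+2t)=r^2-20rt^2+t^m+100t^4. \tag{5.1}$$

For $m=4$, the second derivative at $t=0$ is negative for every $r>0$. So there is no convex geodesic, and every run satisfying (2.6) and (3.3) converges to $(1,1)$. Together with Proposition 3.4, this shows that a positive sequence of scalars makes all Curry runs converge to $(1,1)$ if and only if (3.3) holds.

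For $m=2$, which is Rosenbrock's function, (5.1) excludes convex geodesics when $r>1/20$. By Theorem 3.2, every run satisfying (2.6) and (3.3) has

$$f_\infty\le1/400. \tag{5.2}$$

This constant is optimal when the first direction is free. Parametrize the level curve by $\xi_1=1+r\cos\psi$ and $\xi_2=\xi_1^2+(r/10)\sin\psi$. Then

$$\xi_1'\xi_2''-\xi_2'\xi_1''=r^2\big(\tfrac1{10}-2r\sin^3\psi\big),$$

so the curvature is positive for $r<1/20$. By Theorem 4.3, every number in $(0,1/400)$ equals $f_\infty$ for some Curry run satisfying (3.3).

**Example 5.4.** Functions without convex geodesics exist in every dimension. For $x=(\xi_1,\dots,\xi_n)$, let

$$G_\varepsilon(x)=\tfrac12\|x\|^2-n\varepsilon\sum_{i=1}^n\sqrt{\varepsilon^2+\xi_i^2},\qquad\Sigma_\varepsilon=\{G_\varepsilon=\tfrac12\}.$$

We have $\nabla G_\varepsilon=x+O(\varepsilon)$, and the Hessians are uniformly bounded. For small $\varepsilon$, the surface $\Sigma_\varepsilon$ is a smooth radial graph close to the unit sphere. At a point with $\xi_i=0$, every unit vector $v$ satisfies

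$$v^T\nabla^2G_\varepsilon v\le1-nv_i^2. \tag{5.3}$$

Suppose that $\Sigma_\varepsilon$ carries a convex geodesic for a sequence $\varepsilon\to0$. By (2.10), the multipliers $\lambda$ are uniformly bounded. A subsequence of the geodesics therefore converges locally in $C^1$ to a unit-speed curve on the unit sphere with radial acceleration, that is, to a great circle.

The squared amplitudes of the coordinates of a great circle sum to $2$. So some coordinate crosses zero with squared velocity at least $2/n$. The nearby geodesics also make this crossing, and there the right side of (5.3) is negative. This is a contradiction.

Fix a small $\varepsilon$, and let $f$ be the positively homogeneous function of degree four that equals one on $\Sigma_\varepsilon$. Then $f\in C^2$, and its positive level surfaces are dilates of $\Sigma_\varepsilon$. Corollary 3.3 and Proposition 3.4 apply to $f$, and Theorem 3.5 applies to each of its regular bands.

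## 6. Discussion

For nonnegative scalars, the two series in this paper have separate roles. Failure requires $\sum\phi_k^{-2}<\infty$. The series $\sum\phi_k^{-1}$ then decides whether the path has finite or infinite length, and under (2.6) an infinite path needs a convex geodesic. Every geodesic of a level surface of a smooth convex function has nonnegative normal curvature. In this respect strongly convex functions are the worst case, whereas a curved valley can tolerate faster growth of the products.

The results have three limitations. First, negative scalars can reverse the direction of travel, as in Powell's cycle [12], and we have not treated them. Second, Theorem 3.2 describes limits over bounded lengths of the path; it does not assert that every failing run approaches a single geodesic for all time. Third, Corollary 3.3 excludes geodesics with nonnegative normal curvature, while Theorem 4.3 requires the uniform bound (4.3). We have not decided whether (3.3) suffices when convex geodesics exist but none satisfies that bound.
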